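# Worst-Case Concept Transfer from Imperfect Scores: Polynomial for Orthogonal Subspaces, Exponential for Oblique Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept algebra generates an unseen combination of two concepts by adding and subtracting the scores of three seen combinations. Its guarantees assume exact scores. We ask how far they extend when each score is accurate only in mean square on its own distribution. We study bounded data in $\mathbb R^d$ where the concepts act additively and independently in two unknown linear subspaces. If the subspaces are orthogonal, inverse-polynomial accuracy and polynomially many score queries suffice to sample the unseen combination, up to Gaussian smoothing and with no overlap assumption. If the largest cosine between the subspaces is $\eta\in[d^{-1/16},1/2]$, every sampler needs $\exp(\Omega(\eta^{15}d))$ queries in the worst case, even when the error is $\exp(-\Omega(\eta^{15}d))$.

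## 1 Introduction

Text-controlled generative models often fail on combinations of concepts that are absent from their training data. Wang, Gui, Negrea and Veitch [Wan+23] call this the *overlap* problem. Their example is a photorealistic frog playing the piano. Their remedy is to take the score of a cartoon frog, subtract the score of "cartoon", and add the score of "photorealistic". They prove that this gives the target score if the concepts are *causally separable* and the model has learned the data distribution perfectly.

The second assumption matters most when overlap fails. To draw the photorealistic frog, the method evaluates the "cartoon" score at pictures of photorealistic frogs. But training controls that score only where there are cartoons. Soiffer et al. [Soi+26] find that such errors can dominate in experiments. They conjecture that, in some natural settings, no efficient inference-time method can overcome them.

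Our aim is to determine whether perfect learning can be replaced by the accuracy that training actually targets. Section 2 formalizes the question for bounded data and causal separability with a linear mixing map. The answer depends on the angle between the concepts.

In Section 3 we show that orthogonal concepts can be transferred with polynomially many queries, given inverse-polynomial accuracy. Score arithmetic can fail here, so we give a different procedure, which does the arithmetic on samples. In Section 4 we show that this guarantee cannot tolerate any fixed departure from orthogonality. Even at an angle of $89^\circ$, and with exponentially accurate scores, every sampler needs exponentially many queries on some instance.

## 2 Concept Transfer with Imperfect Scores

**Separable Concepts** Label the off-target and target settings of each concept by $0$ and $1$. A setting may be a concept value or a concept distribution. We can prompt for the combinations $00$, $10$ and $01$, and we want $11$.

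**Definition 2.1.** An *instance* consists of a direct sum $\mathbb R^d=V_Z\oplus V_W$, laws $\alpha_0,\alpha_1$ on $V_Z$, and laws $\beta_0,\beta_1$ on $V_W$. Under combination $zw$, the output is
$$Y=Y_Z+Y_W,\qquad Y_Z\sim\alpha_z,\quad Y_W\sim\beta_w\ \text{ independent},$$
with law $\mu_{zw}$. The instance has *radius* $R$ if always $|Y_Z|,|Y_W|\le R/2$. Its *obliqueness* $\eta$ is the maximum of $\langle u,v\rangle$ over $u\in V_Z$ and $v\in V_W$ of norm at most one.

This is causal separability [Wan+23, Definition 3.5] with a linear mixing map. Any part of the image unrelated to both concepts can be absorbed into $Y_W$.

The three seen laws determine the fourth. Their characteristic functions are entire and satisfy $\varphi_{11}\varphi_{00}=\varphi_{10}\varphi_{01}$.

**Learned Models** Let $Y_t=Y+\sqrt t\,\xi$ with $\xi$ standard Gaussian. Knowing the score $s_t$ of $Y_t$ is equivalent to knowing the denoiser
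$$D_{zw}(y,t)=\mathbb E[Y\mid Y_t=y]=y+t\,s_t(y).$$
Fix a smallest noise level $\sigma>0$.

**Definition 2.2.** A *model* is a triple of measurable maps $\hat D_{00},\hat D_{10},\hat D_{01}$. It is *$\varepsilon$-accurate* if, for each of these three combinations and every $t\ge\sigma^2$,
$$\mathbb E_{Y\sim\mu_{zw}}\big|\hat D_{zw}(Y_t,t)-D_{zw}(Y_t,t)\big|^2\le\varepsilon^2 .$$
A *sampler* is a randomized algorithm that queries the model at adaptively chosen points $(y,t)$ with $t\ge\sigma^2$. It is not told the subspaces. Its *error* is the total variation distance between its output law and $\mu_{11}*\mathcal N(0,\sigma^2I)$.

Accuracy of this kind suffices to sample each seen combination [Che+23]. The question is whether it suffices for the unseen one.

**Example** Score arithmetic can fail even for orthogonal concepts. Let $\sigma=1$, let $R$ be large, and let $\mu_{zw}$ be the point mass at $(zR/2,wR/2)$. Keep the exact denoisers, except that $\hat D_{10}=0$ on $\{y_2>R/4,\ t\le R\}$. This model has $\varepsilon^2\le R^2e^{-R/32}$.

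With high probability, the composed reverse diffusion spends all of $t\le R$ in the altered region. There $\hat D_{10}-\hat D_{00}+\hat D_{01}=(0,R/2)$, so it generates the combination $01$.

## 3 Sample Arithmetic

To avoid this failure, we evaluate each denoiser only on inputs typical of its own prompt.

**Shared Seeds** Suppose $V_Z\perp V_W$, and run the three reverse diffusions with the same noise. With exact scores, runs $10$ and $00$ have identical $V_W$ components, and runs $01$ and $00$ have identical $V_Z$ components. Their outputs therefore combine to a target sample:
$$x^{10}-x^{00}+x^{01}. \tag{1}$$

**Keeping the Runs Together** With imperfect scores, components that should agree drift apart, and the usual Lipschitz bound on this drift is exponential. We remove it by rounding all three runs to one randomly shifted grid after each step.

Each axis of the grid must lie close to $V_Z$ or to $V_W$, which are unknown. We learn such axes from the fluctuations of the Jacobian of $\hat D_{00}$. The axes need not span $\mathbb R^d$. In the remaining directions the Jacobian barely fluctuates, and there the drift grows only polynomially.

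**Theorem 3.1.** *There are an absolute constant $C$ and a sampler with the following property. Let $0<\delta\le1/2$ and $L=\max(d,R/\sigma,1/\delta)$. Suppose that:*

*(i) the instance has radius $R$ and obliqueness at most $L^{-C}$;*

*(ii) the model is $\varepsilon$-accurate with $\varepsilon\le\sigma L^{-C}$.*

*Then the sampler, given $d,R,\sigma,\delta$, makes at most $L^C$ queries and has error at most $\delta$.*

In words: for orthogonal concepts, polynomially good learning can replace perfect learning, however far the target lies from the training data. Besides its queries, the sampler uses polynomially many arithmetic operations and one eigendecomposition. Pseudocode is in Appendix A, and the proof is in Appendix B.1.

## 4 Oblique Concepts

We now show that condition (i) cannot be weakened beyond a change of exponent, whatever procedure is used.

**Theorem 4.1.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $d^{-1/16}\le\eta\le1/2$ and $0<\sigma\le1/2$, and put $E=\exp(c\eta^{15}d)$. For every sampler making at most $E$ queries, there are*

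*(i) an instance of radius $d$ and obliqueness $\eta$, and*

*(ii) an $E^{-1}$-accurate model for it,*

*on which the sampler has error at least $1-E^{-1}$.*

The proof is in Appendix B.2. It has three ingredients.

**Random Concepts** Each concept setting is a large random codebook in a secretly rotated subspace. An image is a sum $a+b$, with one word from each of two codebooks. We construct an accurate model whose answer at $y$ depends only on a list of the images near $y$. The sampler never sees the summands.

**Images That Share a Part** Two images $a+b$ and $a+b'$ would reveal a vector of $V_W$. In the lists, obliqueness makes such pairs exponentially rare. The saving is the gap between the harmonic and geometric means of two noise variances.

**Images That Exchange Parts** Given nearby images $a+b$ and $a'+b'$, a sampler could look for $a+b'$ near their midpoint. For small $\eta$, distance alone does not exclude this. We arrange $\Theta(1/\eta)$ blocks of coordinates in a cycle, with slowly changing scales. The small changes accumulate to a large one, which makes the displacement from the query to $a+b'$ distinguishable from Gaussian noise. An accurate model may then omit $a+b'$ from its list.

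Together these make the three seen distributions look like unrelated random sets.

**Remarks** The hard instances are discrete, but can be modified to have smooth densities that are positive on a common open set (Appendix B.2, last paragraph). The identity of [Wan+23, Theorem 3.7] holds on that set. We do not claim that they are separable at every noise level, as [Wan+23, Theorem A.1] assumes.

The hiding relies on the model's error, small as it is. With exact scores, $D_{10}(tu,t)-D_{00}(tu,t)$ converges as $t\to\infty$ to a vector of $V_Z$: the difference between the means of $\alpha_1$ and $\alpha_0$ after tilting by $e^{\langle u,\cdot\rangle}$.

## 5 Related Work

Bradley et al. [Bra+25] prove that composing exact scores gives a correct sampler for distributions that factorize in orthogonal coordinates. Du et al. [Du+23] and Skreta et al. [Skr+25] develop samplers that correct for the failure of composition to commute with noising. Mitra et al. [Mit+26] allow score error, but bound it uniformly over inputs. Theorem 3.1 assumes only mean-square accuracy on the seen distributions.

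The closest work is Soiffer et al. [Soi+26], who identified the failure illustrated in Section 2. Theorem 4.1 proves a worst-case oracle form of their conjecture. Theorem 3.1 shows that this form does not extend to bounded factorized distributions with sufficiently small inverse-polynomial error.

Xun and Price [XP26] use random codebooks and mean-accurate scores to prove an $\tilde\Omega(\sqrt d)$ query bound for ordinary diffusion sampling, a task for which polynomially many queries suffice. We use their distinction between dense and sparse noise levels. Gupta et al. [Gup+24] prove cryptographic hardness for a different task, posterior sampling. Our lower bound is unconditional.

Several tools are borrowed. The upper bound uses the stochastic localization view of diffusion [Mon23], Hessian-based source separation [The04], randomized block diagonalization [MM11], and shared random rounding as in replicable learning [Imp+22]. The lower bound uses a second-moment argument of the kind found in multiple-access resolvability [Ste98], and Patarin's method of comparing transcript probabilities [Pat08].

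## 6 Discussion

For bounded, linearly mixed concepts, the worst-case cost of transfer changes from polynomial to superpolynomial at inverse-polynomial obliqueness. Causal separability does not distinguish these two regimes.

There are three limitations. The exponent $C$ is large, so Theorem 3.1 is not yet a practical method, and a polynomial gap separates the two thresholds. The errors in Theorem 4.1 are adversarial, and a trained network may extrapolate better. Finally, the positive result does not cover nonlinear mixing.

## References

[Bra+25] A. Bradley, P. Nakkiran, D. Berthelot, J. Thornton, and J. Susskind. "Mechanisms of projective composition of diffusion models". ICML 2025. arXiv:2502.04549.

[Che+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. "Sampling is as easy as learning the score". ICLR 2023.

[Du+23] Y. Du et al. "Reduce, reuse, recycle: compositional generation with energy-based diffusion models and MCMC". ICML 2023.

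[Gup+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. "Diffusion posterior sampling is computationally intractable". ICML 2024.

[Imp+22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. "Reproducibility in learning". STOC 2022.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[MM11] T. Maehara and K. Murota. "Algorithm for error-controlled simultaneous block-diagonalization of matrices". *SIAM J. Matrix Anal. Appl.* (2011).

[Mec19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[Mit+26] S. Mitra, E. Yuceel, N. Giles, and A. Pai. *Factored diffusion policies*. 2026. arXiv:2605.22596.

[Mon23] A. Montanari. *Sampling, diffusions, and stochastic localization*. 2023.

[Pat08] J. Patarin. "The 'coefficients H' technique". SAC 2008.

[Skr+25] M. Skreta et al. "Feynman–Kac correctors in diffusion". ICML 2025.

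[Soi+26] D. Soiffer, C. Squires, Y. Guan, J. Hartford, and P. Ravikumar. *Catastrophic compositional generation: why vanilla diffusion models fail to extrapolate*. 2026. arXiv:2606.23920.

[Ste98] Y. Steinberg. "Resolvability theory for the multiple-access channel". *IEEE Trans. Inf. Theory* (1998).

[The04] F. Theis. "A new concept for separability problems in blind source separation". *Neural Computation* (2004).

[Wan+23] Z. Wang, L. Gui, J. Negrea, and V. Veitch. *Concept algebra for text-controlled vision models*. 2023. arXiv:2302.03693 (original version).

[XP26] Z. Xun and E. Price. *Query lower bounds for diffusion sampling*. 2026. arXiv:2604.10857.

## A Algorithm Pseudocode

Rescale so that $\sigma=1$. Let $\hat m_{zw}(x,s)$ be $\hat D_{zw}(x/s,1/s)$, projected onto the ball of radius $L$. Put $N=L^6$, $h=1/N$, $s_k=kh$ and $\rho=L^{-8}$.

**Algorithm 1** Sample Arithmetic

1. Compute the orthonormal vectors $e_i$ of Lemma B.3.
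2. Draw $\xi_0\sim\mathcal N(0,I)$ and set $x_1^{00}=x_1^{10}=x_1^{01}=\sqrt h\,\xi_0$.
3. For $k=1,\dots,N-1$:
   - Draw independent uniform $u_i\in[0,1]$. Let $\mathrm{rd}$ round each coordinate $\langle e_i,x\rangle$ to the nearest point of $\rho(\mathbb Z+u_i)$, leaving the orthogonal directions unchanged.
   - Draw $\xi_k\sim\mathcal N(0,I)$. For $zw=00,10,01$, set
   $$x^{zw}_{k+1}=\mathrm{rd}\big(x^{zw}_k+h\,\hat m_{zw}(x^{zw}_k,s_k)\big)+\sqrt h\,\xi_k .$$
4. Return $x_N^{10}-x_N^{00}+x_N^{01}$.

## B Proofs

Both proofs use the following stability property.

**Lemma B.1.** *Let $(Y,X)$ and $(Y',X')$ be coupled so that $|Y|,|Y'|\le R$, $\mathbb E|Y-Y'|\le pR$ and $\mathbb P(X\ne X')\le p$. If $|f|\le R$, then*
$$\mathbb E|f(X')-\mathbb E[Y'|X']|^2\le\mathbb E|f(X)-\mathbb E[Y|X]|^2+16pR^2 .$$

*Proof.* For any $g$ with $|g|\le R$, the risks $\mathbb E|g(X)-Y|^2$ and $\mathbb E|g(X')-Y'|^2$ differ by at most $8pR^2$. Each expectation in the claim is the risk of $f$ minus the least such risk. ∎

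### B.1 Proof of Theorem 3.1

Take $\sigma=1$. Enlarging $L$ by a constant factor, we may assume that it is a large integer and aim for error $O(1/L)$. Projecting the model's values onto the ball of radius $L$ preserves accuracy.

Let $P$ be the orthogonal projection onto $V_Z$, and let $\bar P=I-P$. Replacing $Y_W$ by $\bar PY_W$ moves $Y$ by at most $\eta L$. For $t\ge1$, the two noised outputs can be coupled to agree with probability at least $1-\eta L$. So the target moves by at most $\eta L$, and by Lemma B.1, $\varepsilon^2$ grows by at most $16\eta L^3$. We may therefore assume $\eta=0$.

For $Y\sim\mu_{zw}$, let $X_s=sY+B_s$ with $B$ a Brownian motion, so that $X_1\sim\mu_{zw}*\mathcal N(0,I)$. Given the path up to time $s$ with $X_s=x$, the law of $Y$ is $\mu_{zw}$ tilted by $e^{\langle x,y\rangle-s|y|^2/2}$. Its mean is $m(x,s)=D(x/s,1/s)$, and its covariance is $H=\nabla_xm$. We have
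$$\operatorname{tr}H\le L^2,\qquad |m(x+u,s)-m(x,s)-H(x,s)u|\le L^3|u|^2,\qquad \mathbb EH(X_s,s)\preceq I/s. \tag{2}$$
The second bound holds because $\nabla^2m$ is the third central moment. The third follows by comparison with the estimator $X_s/s$.

By orthogonality, the tilted law is a product. Thus $Pm_{zw}(x,s)$ depends only on $(z,Px,s)$, and $\bar Pm_{zw}(x,s)$ only on $(w,\bar Px,s)$.

**Lemma B.2.** *Let $h=1/N\le1/(4L^2)$ and $s_k=kh$. Let $x_1=\sqrt h\,\xi_0$ and $x_{k+1}=x_k+hb_k+\sqrt h\,\xi_k$, where $\xi_k$ is standard Gaussian and independent of the past, including $b_k$. Let $\mathrm{TV}$ be the total variation distance between $(x_k)_{k\le N}$ and $(X_{s_k})_{k\le N}$.*

*(a) If $|b_k-m(x_k,s_k)|\le a$ for all $k$ with probability at least $1-p$, then $\mathrm{TV}\le p+a+L^2\sqrt h$.*

*(b) Suppose always $|b_k-\hat m(x_k,s_k)|\le a$. For $\iota>0$, put $p=a+\iota+L^2\sqrt h+N\varepsilon^2/\iota^2$. Then $|\hat m-m|(x_k,s_k)\le\iota$ for all $k$ with probability at least $1-p$, and $\mathrm{TV}\le2p$.*

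*Proof.* (a) Replacing $b_k$ by $m(x_k,s_k)$ from the first violation onward reduces the claim to $p=0$. Compare both processes with the chain whose drift is exactly $m$. By the chain rule and convexity, the KL divergence of $(x_k)$ from that chain is at most $a^2/2$.

Given the past, an increment of $X$ has the law of $hY'+\sqrt h\,\xi$, where $Y'$ is a posterior draw. With $Y''$ an independent posterior draw, its $\chi^2$ divergence from $\mathcal N(hm,hI)$ is
$$\mathbb E\,e^{h\langle Y'-m,\,Y''-m\rangle}-1\le h^2L^4 .$$
The first step contributes KL at most $hL^2/2$, so the total is at most $2hL^4$. Apply Pinsker's inequality twice.

(b) Call a point bad if $|\hat m-m|>\iota$ there. Switch to the drift $m$ at the first bad point. The modified chain satisfies (a) with drift error $a+\iota$ and no exceptional event. By Markov's inequality, $(X_{s_k})$ meets a bad point with probability at most $N\varepsilon^2/\iota^2$. So the modified chain meets one with probability at most $p$, and otherwise it equals the original chain. ∎

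From now on $N=L^6$, $h=1/N$ and $\iota=L^{-27}$.

**Lemma B.3.** *If $\varepsilon$ is a small enough power of $1/L$, then $L^{O(1)}$ queries yield, with probability $1-O(1/L)$, a possibly empty orthonormal family $(e_i)$ such that:*

*(i) $\min(|Pe_i|,|\bar Pe_i|)\le\iota$ for each $i$;*

*(ii) with $G=I-\sum_ie_ie_i^\top$, a fresh path $X$ for $\mu_{00}$ satisfies, with probability $1-O(1/L)$,*
$$\sum_{k=1}^Nh\,\|G\,H_{00}(X_{s_k},s_k)\,G\|\le2+2\log L .$$

*Proof.* **Part I: A block diagonal matrix.** Let $k$ be uniform on $\{1,\dots,N\}$, let $X,X'$ be independent paths, and put
$$F=H_{00}(X_{s_k},s_k)-H_{00}(X'_{s_k},s_k).$$
Given $k$, we have $F=F_Z\oplus F_W$ with independent mean-zero blocks.

Let $\Gamma$ be a standard Gaussian in the space of symmetric matrices with the Frobenius norm, and put $\Theta=I+\Gamma/(2L^2)$. With probability at least $1-L^{-2}$, we have $\|\Gamma\|_F\le L^2$. Work on this event. The matrix $T=\mathbb E[F\Theta F\mid\Theta]$ has vanishing off-diagonal blocks, so
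$$T=T_Z\oplus T_W,\qquad \tfrac12\mathbb EF^2\preceq T\preceq\tfrac32\mathbb EF^2 .$$

**Part II: Separating the spectra.** We claim that, with probability $1-O(1/L)$, no eigenvalue of $T_Z$ that is at least $L^{-3}$ lies within $L^{-9}$ of an eigenvalue of $T_W$.

Assume $P\neq0$. Write $\Gamma=\Gamma_0+gP/\|P\|_F$ with $g$ standard normal and independent of $\Gamma_0$, and condition on $\Gamma_0$. Increasing $g$ by $u$ leaves $T_W$ fixed. It adds to $T_Z$ the matrix
$$\frac{u}{2L^2\|P\|_F}\,\mathbb EF_Z^2\succeq\frac u{3L^3}\,T_Z .$$
So an ordered eigenvalue of $T_Z$ that is at least $L^{-3}$ increases by at least $uL^{-6}/3$. For each pair of eigenvalue indices, the offending values of $g$ thus form a set of diameter at most $6L^{-3}$. There are at most $L^2$ pairs, which proves the claim.

**Part III: Estimating $T$.** Estimate $H_{00}$ by forward differences of $\hat m_{00}$ with step $u\le\sqrt h$. Project the estimate onto the symmetric matrices of Frobenius norm at most $L^2$, and call the result $\hat H$.

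For $s\ge h$, shifting $X_s$ by a vector of length $u$ gives $\chi^2$ divergence at most $e^{u^2/s}-1\le e-1$. By Cauchy–Schwarz, the mean model error at the shifted point is at most $2\varepsilon$. With (2),
$$\mathbb E\|\hat H-H\|_F\le d\,(3\varepsilon/u+L^3u).$$

Lemma B.2(b), on a finer time grid and with $a=0$, samples $X_{s_k}$ to any prescribed inverse-polynomial total variation error $p'$. Averaging $N'$ independent estimates of $F\Theta F$ gives a symmetric $\hat T$ with
$$\mathbb E\|\hat T-T\|_F=O\big(L^3\varepsilon/u+L^6u+L^4p'+L^4/\sqrt{N'}\big).$$
Choose $u$, $p'$ and $1/N'$, and then $\varepsilon$, as small powers of $1/L$. Markov's inequality gives $\|\hat T-T\|\le L^{-37}$ with probability at least $1-1/L$.

**Part IV: The axes.** Let the $e_i$ be orthonormal eigenvectors of $\hat T$ for all eigenvalues $\lambda_i\ge2L^{-3}$. Then $|(T-\lambda_i)e_i|\le L^{-37}$. By Part II, $\lambda_i$ is at distance at least $L^{-9}/2$ from the spectrum of one block. The component of $e_i$ in that block has norm at most $2L^{-28}$, which proves (i).

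Next, $G(\mathbb EF^2)G\preceq2GTG\preceq6L^{-3}I$. Writing $H_k=H_{00}(X_{s_k},s_k)$ and taking traces,
$$\sum_kh\,\mathbb E\|(H_k-\mathbb EH_k)G\|_F^2\le3L^{-2}.$$
Hence $\sum_kh\|(H_k-\mathbb EH_k)G\|\le1$ with probability $1-O(1/L)$. By (2),
$$\sum_kh\|\mathbb EH_k\|\le\int_0^1\min(L^2,1/s)\,ds=1+2\log L .$$
This proves (ii). ∎

*Proof of Theorem 3.1.* Condition on the success of Lemma B.3. Rounding moves a point by at most $\rho L=h/L$. So each of the three runs satisfies Lemma B.2(b) with $a=1/L$. Also, any two runs stay within $3L$ of each other, before and after rounding.

With probability $1-O(1/L)$, the following all hold.

1. Every model evaluation in step 3 has error at most $\iota$.
2. The matrices $H_k=H_{00}(x_k^{00},s_k)$ satisfy $\sum_kh\|GH_kG\|\le2+2\log L$.
3. Whenever two runs have $e_i$-coordinates within $3L^{-16}$ before rounding, these coordinates are rounded to the same value.

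The first two follow from Lemmas B.2 and B.3. The third fails with probability $O(NdL^{-16}/\rho)=O(1/L)$, since the grid shifts are fresh at each step.

Let $\Delta_k=\bar P(x^{10}_k-x^{00}_k)$, so $\Delta_1=0$. We show by induction that
$$|\Delta_k|\le L^{-16}\qquad\text{and}\qquad|(I-G)\Delta_k|\le6L^2\iota .$$
Let $v$ be the difference between runs $10$ and $00$ just before rounding at step $k$. Since $\bar Pm_{10}(x_k^{10},s_k)=\bar Pm_{00}(x_k^{00}+\Delta_k,s_k)$, (2) gives
$$|\bar Pv-(I+hH_k)\Delta_k|\le hL^3|\Delta_k|^2+2h\iota .$$

In particular, $|\langle e_i,v\rangle|\le3L^{-16}$ whenever $|Pe_i|\le\iota$, and rounding erases these coordinates of the difference. The new difference is therefore $Gv$ plus a combination of axes with $|\bar Pe_i|\le\iota$, with coefficients at most $3L$ in absolute value. Since $\|\bar PG-G\bar P\|\le d\iota$,
$$|\Delta_{k+1}-G\bar Pv|\le6L^2\iota .$$
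This proves the second inductive claim. It also gives
$$|\Delta_{k+1}|\le\big(1+h\|GH_kG\|+h\big)|\Delta_k|+O(L^2\iota).$$
The factors multiply to at most $e^3L^2$. Hence $|\Delta_{k+1}|=O(L^4N\iota)=O(L^{-17})$, which completes the induction. Symmetrically, $|P(x_k^{01}-x_k^{00})|\le L^{-16}$.

Finally, $x_k=x_k^{10}-x_k^{00}+x_k^{01}$ is a chain with noise $\sqrt h\,\xi_k$. Its $V_Z$ component is within $L^{-16}$ of that of $x_k^{10}$, and its $V_W$ component is within $L^{-16}$ of that of $x_k^{01}$. The maps $m_{zw}$ are $L^2$-Lipschitz and split over the two subspaces. So the drift of $x_k$ is within $3/L+3\iota+4L^{-14}$ of $m_{11}(x_k,s_k)$. Lemma B.2(a) finishes the proof. ∎

### B.2 Proof of Theorem 4.1

Set $\theta=c_1\eta^3$, $\zeta=c_2\eta^7$ and $S=112/\zeta$. We choose the absolute constant $c_1$ small, then $c_2$ much smaller, then $d_0$ large. Constants in $O(\cdot)$ do not depend on these choices.

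A quantity is *negligible* if it is at most $\exp(-c'\eta^{15}d)$ for an absolute $c'>0$. Since $\eta^{15}d\ge d^{1/16}$, polynomial factors in $d$ preserve negligibility.

We use four standard facts.

- $\mathbb P(|\chi^2_j/j-1|>u)\le2e^{-ju^2/8}$ for $0<u\le1$.
- A ball of squared radius $ju$ in $\mathbb R^j$ has volume at most $(2\pi eu)^{j/2}$.
- On a product of copies of $SO(j)$, with Haar measure and the Frobenius metric, a 1-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-(j-2)u^2/24}$ [Mec19, Theorem 5.17].
- (Mecke formula [LP17, Theorem 4.4].) For a Poisson process $\Pi$ with intensity $\lambda$ and measurable $f\ge0$, summing over ordered tuples of distinct points,
$$\mathbb E\sum f(u_1,\dots,u_m,\Pi)=\int\mathbb Ef(u_1,\dots,u_m,\Pi\cup\{u_1,\dots,u_m\})\,d\lambda^m .$$

**The Instance** Let $r=(1+\eta)/(1-\eta)\le3$. Let $\ell$ be the least odd integer with $r^\ell\ge20$, and put $K=2\ell=\Theta(1/\eta)$. We may assume $d=2Kn$: fewer than $2K$ spare coordinates can be set to zero and assigned to $V_W$.

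For $k\in\mathbb Z/K$, let $|k|$ be the cyclic distance to $0$, and put $\nu_k=r^{|k|-\ell/2}$. Then
$$\tfrac1{14}\le\nu_k\le14,\qquad\prod_k\nu_k=1,\qquad\nu_{k+1}/\nu_k=r^{\pm1},\qquad\nu_\ell\ge20\nu_0 .$$

Split each $v\in\mathbb R^d$ into blocks $v_k=(v_k^-,v_k^+)\in\mathbb R^n\times\mathbb R^n$. Let $J$ swap $v_k^+$ with $v_{k+1}^-$ for every $k$. Its eigenspaces $V_+$ and $V_-$ are orthogonal and have dimension $d/2$. Negating all the halves $v_k^-$ exchanges them.

Let $\Sigma=\bigoplus_k\nu_kI_{2n}$, and let $U=\bigoplus_kU_k$ with independent Haar $U_k\in SO(2n)$. These two matrices commute.

The codebooks $A_0,A_1\subset V_+$ and $B_0,B_1\subset V_-$ are independent Poisson processes. Their intensity $\lambda$ has density $(2\pi)^{-d/4}e^{-|v|^2/2S}$ and total mass $M=S^{d/4}$. The *codewords* of combination $zw$ are
$$C_{zw}=\{U(a+b):a\in A_z,\ b\in B_w\}.$$
For every $U$, their mean measure $\Lambda$ has density $(2\pi)^{-d/2}e^{-|x|^2/2S}$.

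Let $\mu_{zw}$ be uniform on $\Sigma^{-1/2}C_{zw}$, so that $V_Z=\Sigma^{-1/2}UV_+$ and $V_W=\Sigma^{-1/2}UV_-$. For $a\in V_+$ and $b\in V_-$,
$$\langle a,\Sigma^{-1}b\rangle=\sum_k(\nu_k^{-1}-\nu_{k+1}^{-1})\langle a_k^+,b_k^+\rangle,\qquad \langle a,\Sigma^{-1}a\rangle=\sum_k(\nu_k^{-1}+\nu_{k+1}^{-1})|a_k^+|^2,$$
and likewise for $\langle b,\Sigma^{-1}b\rangle$. So the obliqueness is $(r-1)/(r+1)=\eta$.

From now on, multiply all data by $\Sigma^{1/2}$. An observation is then $y=x+\mathcal N(0,t\Sigma)$ for a codeword $x$. Write $\phi_t$ for the noise density. This changes squared errors by a factor of at most 14.

**The Lists** Call $v$ *balanced* if $u=U^\top v$ satisfies, for all $k$,
$$\big||u_k^+|^2-|u_k^-|^2\big|\le\theta|u|^2,\qquad|\langle u_k^+,u_{k+1}^-\rangle|\le\theta|u|^2 .$$

For fixed $v,v'$ and $\|Q\|\le1$, the function $g(U)=\langle U^\top v,QU^\top v'\rangle$ is $2|v||v'|$-Lipschitz. Since $\theta^2n=\Theta(c_1^2\eta^7d)$, a small choice of $c_2$ gives
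$$\mathbb P\big(|g-\mathbb Eg|>\theta|v||v'|\big)\le e^{-20\zeta d}. \tag{3}$$
Thus a fixed vector is unbalanced with probability at most $2Ke^{-20\zeta d}$. By invariance under block rotations, the same bound holds for $\mathcal N(0,t\Sigma)$ noise, for every fixed $U$ and $t$.

Define
$$\mathcal T=\{x:\ \big||x|^2/(Sd)-1\big|\le\zeta\},$$
$$\mathcal R_\tau(y)=\{x\in\mathcal T:\ |y_k-x_k|^2\le2n\tau\nu_k\text{ for all }k\},$$
$$\mathcal R^U_\tau(y)=\{x\in\mathcal R_\tau(y):\ y-x\text{ is balanced}\}.$$
We omit the subscript when $\tau=e^\zeta$. The volume bound gives
$$\Lambda(\mathcal R_\tau(y))\le e^{\zeta d/2}\tau^{d/2},\qquad\text{so}\qquad\Lambda(\mathcal R(y))\le e^{\zeta d}. \tag{4}$$
Note that $x\in\mathcal R(y)$ implies $|y-x|^2\le28d$.

A *list query* $(zw,y)$, with $zw\neq11$, returns $C_{zw}\cap\mathcal R^U(y)$.

Except with negligible probability, the codebooks are *regular*, meaning:

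- each codebook has size in $[M/2,2M]$;
- all their points have norm at most $d/10$;
- only a negligible fraction of each $C_{zw}$ lies outside $\mathcal T$.

The first and third follow from Chebyshev's and Markov's inequalities. For the second, a Chernoff bound shows that the expected number of points of a codebook with $|a|^2>2Sd\log(2S)$ is at most $(2S)^{-d/4}$. Also $2Sd\log(2S)\le d^2/100$ for large $d$. Regular codebooks give an instance of radius $d$.

**Lemma B.4.** *There is a fixed rule, not depending on $U$ or the codebooks, that answers each denoiser query from one list query. Except with negligible probability, the resulting model has negligible error at every $t>0$.*

*Proof.* Write $C=C_{zw}$. For $f(x)=1$ or $f(x)=x$, put
$$\Phi_f(y)=M^{-2}\sum_{x\in C}f(x)\phi_t(y-x),$$
$$\hat\Phi_f(y)=M^{-2}\Big[\sum_{x\in C\cap\mathcal R^U(y)}f(x)\phi_t(y-x)+\int_{\mathcal T\setminus\mathcal R(y)}f(x)\phi_t(y-x)\,d\Lambda(x)\Big].$$
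The true denoiser is $D=\Phi_x/\Phi_1$. Let $\hat D=\hat\Phi_x/\hat\Phi_1$, which is a function of $y$, $t$ and the list.

For regular codebooks, $|D|,|\hat D|\le d$ and the density of $y$ is at most $4\Phi_1$. Since $\Phi_1(D-\hat D)=(\Phi_x-\hat\Phi_x)+(\hat\Phi_1-\Phi_1)\hat D$, the mean squared error is at most
$$8d\int\big(|\Phi_x-\hat\Phi_x|+d\,|\Phi_1-\hat\Phi_1|\big)\,dy .$$

Codewords outside $\mathcal T$, and those with $y-x$ unbalanced, contribute negligibly to this integral, uniformly in $t$. The rest of $\Phi_f-\hat\Phi_f$ is
$$W_f(y)=M^{-2}\Big[\sum_{x\in(C\cap\mathcal T)\setminus\mathcal R(y)}f(x)\phi_t(y-x)-\int_{\mathcal T\setminus\mathcal R(y)}f(x)\phi_t(y-x)\,d\Lambda(x)\Big].$$

**Part I: Low noise.** For $t\le e^{\zeta/2}$ and regular codebooks,
$$\int|W_f|\,dy\le5dK\,\mathbb P(\chi^2_{2n}>2ne^{\zeta/2}).$$
This is negligible, because $\zeta^2n$ is a constant multiple of $\eta^{15}d$ up to bounded factors.

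**Part II: High noise.** Fix $U$ and $t\ge e^{\zeta/2}$. Consider independent Gaussians $a\in V_+$ and $b\in V_-$ with laws $\lambda/M$, and let $y=U(a+b)+\mathcal N(0,t\Sigma)$. Write $p$ for densities in this Gaussian model. The mutual information satisfies
$$I(a,b;y)-2\log M=n\sum_k\log\Big(\frac1S+\frac1{t\nu_k}\Big)\le\frac d2\Big(\frac{28}S-\frac\zeta2\Big)=-\frac{\zeta d}8 .$$
Independence gives $I(a;y)+I(b;y)\le I(a,b;y)$. The symmetry exchanging $V_\pm$ gives $I(a;y)=I(b;y)$. So each is at most $\log M-\zeta d/16$.

Each of the three log-ratios $\log[p(y\mid\cdot)/p(y)]$ equals its mutual information plus half the difference of two $\chi^2_d$ variables. Put $\omega=e^{-\zeta d/32}$. Then, outside a set of triples $(a,b,y)$ of negligible probability,
$$p(y|a,b)\le\omega M^2p(y),\qquad p(y|a)\le\omega Mp(y),\qquad p(y|b)\le\omega Mp(y). \tag{5}$$

Triples violating (5) contribute negligibly to $\mathbb E\int|W_f|\,dy$. After removing them, $W_f(y)$ is a sum $\sum_{a\in A_z,\,b\in B_w}\psi(a,b)$ minus its mean. Here $|\psi|\le dM^{-2}p(y|a,b)$, and $\psi$ vanishes unless (5) holds. By the Mecke formula, the variance is
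$$\iint|\psi|^2\,d\lambda\,d\lambda+\int\Big|\int\psi\,d\lambda(b)\Big|^2d\lambda(a)+\int\Big|\int\psi\,d\lambda(a)\Big|^2d\lambda(b).$$
By (5), each term is at most $d^2\omega\,p(y)^2$. Taking square roots and integrating shows that $\mathbb E\int|W_f|\,dy$ is negligible, uniformly in $t\ge e^{\zeta/2}$.

**Part III: All high noise levels at once.** By Part II, one negligible number $\gamma$ bounds the expectation of the mean squared error, restricted to regular codebooks, at each such $t$. Fix a net of $O(\gamma^{-1/4})$ levels $t'\ge e^{\zeta/2}$, with mesh $\gamma^{1/4}$ in the variable $t^{-1/2}$. Except with probability $O(\gamma^{1/4})$, regular codebooks have squared error at most $\gamma^{1/2}$ at every net level.

For $t>e^{\zeta/2}$, answer the query $(y,t)$ by $\hat D(y\sqrt{t'/t},\,t')$, where $t'$ is the nearest net level. Given $x$, the rescaled observation is within total variation $4d\gamma^{1/4}$ of an observation at level $t'$. Lemma B.1 completes the proof. ∎

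The next two lemmas handle images that share a part and images that exchange parts.

**Lemma B.5.** *Fix $U$, a point $y$, and a balanced $x=U(a+b)\in\mathcal T$, where $a\in V_+$ and $b\in V_-$. Then*
$$\lambda\{b'\in V_-:\ U(a+b')\in\mathcal R^U(y)\}\le e^{-\eta^2d/16}.$$
*The same holds with the roles of $a$ and $b$ exchanged.*

*Proof.* Balance gives $\big||a|^2-|b|^2\big|=|\langle a+b,J(a+b)\rangle|\le2K\theta|x|^2$. For $b'$ in the set, both $a+b$ and $a+b'$ lie in $\mathcal T$. Since $\zeta\le\theta$, it follows that $|b'|^2\ge\frac12Sd(1-O(K\theta))$. So the density of $\lambda$ on the set is at most
$$(2\pi e)^{-d/4}e^{O(K\theta d)}. \tag{6}$$

Let $v=U^\top y-a-b'$. For a given $k$, write $p=v_k^+$, $p'=v_{k+1}^-$, $\nu=\nu_k$ and $\nu'=\nu_{k+1}$. The sum $p+p'$ does not depend on $b'$. The vectors $(p-p')/\sqrt2$, taken over all $k$, are isometric affine coordinates for $b'$. Membership in $\mathcal R^U(y)$ gives
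$$|p|^2\le n\nu(1+O(K\theta)),\qquad|p'|^2\le n\nu'(1+O(K\theta)),\qquad|\langle p,p'\rangle|=O(K\theta n).$$
Hence
$$\Big|\frac{p-p'}{\sqrt2}-\frac{\nu-\nu'}{\nu+\nu'}\cdot\frac{p+p'}{\sqrt2}\Big|^2=\frac{2|\nu'p-\nu p'|^2}{(\nu+\nu')^2}\le n\,\frac{2\nu\nu'}{\nu+\nu'}\,(1+O(K\theta)).$$

So $b'$ lies in a product of $K$ balls of dimension $n$. We have $2\nu\nu'/(\nu+\nu')=\sqrt{\nu\nu'(1-\eta^2)}$ and $\prod_k\nu_k=1$. The volume of the product is therefore at most
$$(2\pi e)^{d/4}(1-\eta^2)^{d/8}e^{O(K\theta d)}.$$
Multiply by (6) and use $K\theta=O(c_1\eta^2)$. The symmetry exchanging $V_\pm$ gives the other case. ∎

**Lemma B.6.** *Fix $y,x,x'$ with $|x_\ell-x'_\ell|^2\ge n\nu_\ell$. For random $U$, write $x=U(a+b)$ and $x'=U(a'+b')$. Then*
$$\mathbb P\big(U(a+b')\in\mathcal R^U(y)\big)\le6Ke^{-20\zeta d}.$$

*Proof.* Put $u=U^\top\big(y-\frac{x+x'}2\big)$ and $\Delta=U^\top\frac{x-x'}2$. Their block norms do not depend on $U$. The residual is $v=U^\top y-a-b'=u-J\Delta$, so $v_k^\pm=u_k^\pm-\Delta_{k\pm1}^\mp$.

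Apply (3) to the three terms in the expansion of each $|v_k^\pm|^2$. Outside an event of the stated probability, for all $k$ and both signs,
$$\Big||v_k^\pm|^2-\tfrac12\big(|u_k|^2+|\Delta_{k\pm1}|^2\big)\Big|\le2\theta\big(|u|^2+|\Delta|^2\big). \tag{7}$$

Suppose also that $U(a+b')\in\mathcal R^U(y)$. Summing (7) gives $(1-4K\theta)(|u|^2+|\Delta|^2)\le|v|^2\le28d$. So the right side of (7) is $O(\theta d)$. Balance of the residual now forces
$$|\Delta_{k+1}|^2=|\Delta_{k-1}|^2+O(\theta d)\qquad\text{for every }k.$$
Since $\ell$ is odd, we can move from $\ell$ to $\pm1$ in steps of two. As $|\Delta_\ell|^2\ge n\nu_\ell/4\ge5n\nu_0$, this gives $|\Delta_{\pm1}|^2\ge5n\nu_0-O(K\theta d)$.

By (7) again, $|v_0|^2\ge5n\nu_0-O(K\theta d)$, and $K\theta d=O(c_1n)$. But membership in $\mathcal R(y)$ requires $|v_0|^2\le4n\nu_0$. For small $c_1$ this is a contradiction. ∎

**Lemma B.7.** *If an algorithm makes at most $q=e^{\zeta d}$ list queries and outputs $y_*$, then $C_{11}\cap\mathcal R^U_{1/2}(y_*)$ is empty except with negligible probability.*

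*Proof.* Fix the algorithm's coins. Codewords and queried regions carry their label $zw$, and $\Lambda$ is extended to the three seen labels.

**Part I: An ideal experiment.** Replace the three seen codes by independent Poisson processes of intensity $\Lambda$. Answer a query with all points of its label in $\mathcal R(y)$. Draw $U$ independently of everything else.

Let $\mathcal X=\{x^1,\dots,x^m\}$ be the revealed points. This set determines the run, and hence the set $\mathcal Y$ consisting of the query points and $y_*$. Write $x^i=U(a^i+b^i)$. Call $(U,\mathcal X)$ *good* if:

1. $m\le e^{3\zeta d}$;
2. every $x^i$, and every $y-x^i$ with $y\in\mathcal Y$, is balanced;
3. $U(a^i+b^j)\notin\mathcal R^U(y)$ for all $i\ne j$ and $y\in\mathcal Y$.

Given the past, the new points at a query form a Poisson process on $\mathcal R(y)$ of intensity at most $\Lambda$. So $\mathbb Em\le e^{2\zeta d}$ by (4), and condition 1 fails with negligible probability.

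For any $x$, the part of $\mathcal R(y)$ where $|x'_\ell-x_\ell|^2<n\nu_\ell$ has measure at most $e^{\zeta d}2^{-n}$, by the volume bound. The expected number of revealed pairs this close is therefore at most $e^{4\zeta d}2^{-n}$, which is negligible.

Since $U$ is independent of the run, (3) and Lemma B.6 now apply. A union bound over $O(e^{7\zeta d})$ choices gives conditions 2 and 3. Thus the ideal experiment is good except with negligible probability.

**Part II: Transcript probabilities.** For a finite labelled set $\mathcal X$, run the algorithm with $\mathcal X$ as its ideal code. Let $\mathcal E(\mathcal X)$ be the union of the labelled regions $\mathcal R(y)$ that it queries. Call $\mathcal X$ *consistent* if $\mathcal X\subset\mathcal E(\mathcal X)$.

The ideal experiment reveals $\mathcal X$ exactly when $\mathcal X$ is consistent and the ideal code meets $\mathcal E(\mathcal X)$ in $\mathcal X$. By the Mecke formula,
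$$\mathbb P_{\rm ideal}(\text{good})=\mathbb E_U\sum_m\frac1{m!}\int_{\text{good, consistent}}e^{-\Lambda(\mathcal E(\mathcal X))}\,d\Lambda^m . \tag{8}$$

Now consider the real experiment and a good, consistent $\mathcal X$. Call a labelled pair $(a,b)$ *forbidden* in either of two cases:

- its codeword is not in $\mathcal X$ and lies in a queried region $\mathcal R^U(y)$ of its label;
- its label is $11$ and its codeword lies in $\mathcal R^U_{1/2}(y_*)$.

Suppose that $\mathcal X$ consists of real codewords and that the codebooks contain no forbidden pair. By condition 2 and induction on the queries, the real run reveals exactly $\mathcal X$. Its output then satisfies the conclusion of the lemma. These events are disjoint for different $\mathcal X$.

Sum over those $\mathcal X$ whose $2m$ components are distinct, and apply the Mecke formula to the codebooks. The map $(a,b)\mapsto U(a+b)$ carries $\lambda\otimes\lambda$ to $\Lambda$. So the conclusion holds with probability at least
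$$\mathbb E_U\sum_m\frac1{m!}\int_{\text{good, consistent}}\pi(U,\mathcal X)\,d\Lambda^m . \tag{9}$$
Here $\pi$ is the probability of having no forbidden pair after the points $a^i,b^i$ are inserted, according to their labels, into fresh codebooks.

**Part III: Comparing (8) and (9).** By condition 3, two inserted points never form a forbidden pair. Let $\kappa$ be the expected number of forbidden pairs. Using (4) for two fresh points and Lemma B.5 for one fresh point,
$$\kappa\le\Lambda(\mathcal E(\mathcal X))+e^{\zeta d/2}2^{-d/2}+2m(q+1)e^{-\eta^2d/16}.$$
The last two terms are negligible.

We claim $\pi\ge e^{-\kappa}$. Let $\kappa_1$ be the expected number of forbidden pairs with a fresh $a$ and an inserted $b$. There are none with probability at least $e^{-\kappa_1}$. Conditioned on this event, the fresh $a$-points remain Poisson, with no larger intensity.

Given all the $a$-points, no fresh $b$ completes a forbidden pair with probability at least
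$$\exp\Big(-\sum_a\lambda\{b:(a,b)\text{ is forbidden}\}\Big).$$
The sum has conditional mean at most $\kappa-\kappa_1$, so Jensen's inequality proves the claim.

Hence (9) is at least (8) minus a negligible quantity, and Part I finishes the proof. ∎

*Proof of Theorem 4.1.* Give the sampler the model of Lemma B.4. For small $c$, it becomes an algorithm with at most $e^{\zeta d}$ list queries. Let
$$\mathcal A=\{y:\ C_{11}\cap\mathcal R^U_{1/2}(y)\neq\emptyset\}.$$
By Lemma B.7, the output lies in $\mathcal A$ with negligible probability, averaged over the instance. The codebooks are regular and the model is accurate except with negligible probability. So some regular instance has both an accurate model and a negligible probability of an output in $\mathcal A$.

On that instance, a target sample is $y=x+\mathcal N(0,\sigma^2\Sigma)$ with $x$ uniform on $C_{11}$. Since $\sigma^2\le1/4$, the following hold except with negligible probability: $x\in\mathcal T$, the noise is balanced, and $|y_k-x_k|^2\le n\nu_k$ for every $k$. Then $y\in\mathcal A$. The sampler's error is therefore one minus a negligible quantity. Choosing $c$ small enough proves the theorem. ∎

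**Smooth Instances** Within each subspace, convolve $\alpha_z$ and $\beta_w$ with a smooth kernel of radius $\sigma e^{-d}$. Then mix in, with weight $e^{-d}$, a smooth density that is positive exactly on the open ball of radius $d/2$. The four output laws now have smooth densities that are positive on a common open set. By Lemma B.1, the same model has negligible error for $t\ge\sigma^2$. The target moves negligibly in total variation, so Theorem 4.1 holds for these instances too.
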